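# Multi-Draft Speculative Sampling: A Short Proof of the Canonical Decomposition and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider token-level selection in multi-draft speculative sampling, where the output must follow a target distribution and should agree with one of $K$ draft tokens as often as possible. Khisti et al. showed that an optimal rule can first select one draft and then apply single-draft speculative sampling. For two identical drafts they also found the optimal acceptance probability, using Fourier–Motzkin elimination. Later proofs cover every $K$ by linear programming duality or network flows. In this work we obtain the decomposition and the formula together from one observation: if the law of the selected draft is as close as possible to the target in *squared* distance, then an over-selected token is chosen only when all the drafts are over-selected tokens. The proof perturbs two weights, invokes no minimax theorem, and holds for every $K$ and every joint law of the drafts. For identical drafts we also construct an optimal rule explicitly.

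## 1 Introduction

A large language model produces one token per forward pass, which makes generation slow. Speculative decoding (Chen et al., 2023; Leviathan et al., 2023) lets a small model propose tokens that the large model checks in parallel, without changing the law of the output. Sun et al. (2023) allow $K$ proposals at each position and express the best acceptance probability as the value of an optimal transport problem.

Khisti et al. (2025) proved three theorems about this problem. The first decomposes an optimal rule into two steps. The other two concern $K=2$ identical drafts: they determine when acceptance can be certain and give the optimal value. The formula conjectured there for larger $K$ follows from the work of Hu et al. (2025). These statements are therefore known, and our purpose is to simplify their proof.

### 1.1 Main Contributions

- We prove all three theorems with a single argument, for any number of drafts and any dependence among them. Besides single-draft speculative sampling, it uses a union bound, the existence of a minimum on a compact set, and the expansion of two squares. Appendices A and B contain the whole proof.
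- As a separate supplement, we construct an exactly optimal rule for identical drafts by sliding a window along the unit interval.

## 2 Background and Related Work

Khisti et al. (2025) prove the decomposition by renormalizing an arbitrary valid rule. Their two-draft results require three further inductions, each tracking an exponentially large system of inequalities. Hu et al. (2025) relax the transport problem, dualize it, and use total unimodularity to reduce the dual to a minimum over sets of tokens.

The shortest earlier route we know is through network flows (Thomas and Pal, 2025; Yi et al., 2026). One builds a network on tokens and draft lists, completes a flow to a coupling, applies the max-flow min-cut theorem, and identifies the minimum cuts. Renormalizing the flow then gives the decomposition. The formula is also a case of Strassen's theorem with deficiency (Koperberg, 2022, Proposition 6). For identical drafts, the criterion for certain acceptance is a restatement of the finite symmetric case of the theorem of Border (1991) on auctions. In each of these routes a general theorem supplies the hard direction, namely that some rule attains the bound. We prove that direction directly, in one paragraph.

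The device we use comes from load balancing. Hajek (1990) showed that an assignment minimizing a strictly convex cost never uses a location when a less loaded one is available. Reading an optimal set from the signs of a minimum-norm point is also familiar in submodular optimization (Fujishige, 2005). Our contribution is to apply this device to the excess of the selected token's law over the target, where it yields the optimal rule, its decomposition and its value at once. No result from these works is assumed.

## 3 Optimal Token Selection: A Least-Squares Analysis

Let $\Omega=\{1,\ldots,n\}$ be the vocabulary and $q$ the target distribution. The list of drafts $X=(X_1,\ldots,X_K)$, with $K\ge1$, has an arbitrary law $\mu$ on $\Omega^K$. For $S\subseteq\Omega$ we write $q(S)=\sum_{y\in S}q(y)$, and likewise for other distributions. We put
$$m(S)=\Pr(X_1,\ldots,X_K\in S).$$
The drafts are called *identical* if they are i.i.d. with a common law $p$. In that case $m(S)=p(S)^K$.

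**Problem 1 (Optimal Selection).** A *valid rule* is a conditional law for an output $Z$ given $X$ under which $Z\sim q$. Determine $P^\star(\mathrm{acc})$, the supremum of $\Pr(Z\in\{X_1,\ldots,X_K\})$ over valid rules.

**Definition 1 (Importance Weighted Sampling).** A *scheme* $\beta$ assigns to each list $x\in\Omega^K$ a probability vector $(\beta_y(x))_{y\in\Omega}$ supported on $\{x_1,\ldots,x_K\}$. Given $X=x$, it selects a token $Y$ with these probabilities. The law of $Y$ is
$$p_\beta(y)=\sum_{x}\mu(x)\,\beta_y(x).$$
The *two-step rule* of $\beta$ selects $Y$ and then applies single-draft speculative sampling to it, with draft law $p_\beta$ and target $q$ (Appendix A).

The next three theorems are numbered as in Khisti et al. (2025). The first includes their extension to dependent drafts.

**Theorem 1 (Canonical Decomposition).** *We have*
$$P^\star(\mathrm{acc})=\max_\beta V(\beta),\qquad\text{where}\quad V(\beta)=\sum_{y\in\Omega}\min\big(q(y),p_\beta(y)\big).$$
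*The two-step rule of every maximizer $\beta$ is valid and attains $P^\star(\mathrm{acc})$.*

**Theorem 2 (Certain Acceptance).** *We have $P^\star(\mathrm{acc})=1$ if and only if $q(S)\ge m(S)$ for all $S\subseteq\Omega$. For two identical drafts the condition reads $q(S)\ge p(S)^2$.*

**Theorem 3 (Optimal Acceptance Probability).** *We have*
$$P^\star(\mathrm{acc})=\min_{S\subseteq\Omega}U(S),\qquad\text{where}\quad U(S)=q(S)+1-m(S).$$
*For two identical drafts, $U(S)=q(S)+p(S^c)^2+2p(S)p(S^c)$.*

The proof is in Appendix B. The inequalities $V(\beta)\le P^\star(\mathrm{acc})\le U(S)$ are immediate, so all three theorems follow from one pair $(\beta,S)$ with $V(\beta)=U(S)$. We take $\beta$ to minimize $\sum_y(p_\beta(y)-q(y))^2$, and $S$ to be the set of tokens with $p_\beta(y)>q(y)$.

It would seem more natural to maximize $V$ itself. The following example shows why the square makes the argument shorter.

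**Example 1.** Take two identical drafts, uniform on $\{1,2,3\}$, and $q=(2,3,4)/9$. Suppose $\beta$ selects $1$ from the pair $\{1,2\}$, $2$ from $\{2,3\}$, and $3$ from $\{1,3\}$. Then $p_\beta=(3,3,3)/9$ and $V(\beta)=8/9$. No change on a single pair increases $V$, although splitting both $\{1,2\}$ and $\{2,3\}$ evenly gives $V=1$. Mass has to travel along $1\to2\to3$, which is why a flow argument needs augmenting paths. The squared distance already drops from $2/81$ to $1.5/81$ when mass $1/18$ moves from token $1$ to token $2$. For this objective, single moves are all we need to consider.

## 4 Explicit Importance Weighted Sampling

This section is not needed for Theorems 1–3. It shows that for identical drafts an optimal scheme can be written down without solving an optimization problem.

**Sliding windows.** Start with the interval $[0,1)$ carrying the density $f(u)=Ku^{K-1}$. Treat the tokens $y$ in any fixed order, as follows.

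1. Place a window of length $p(y)$ at the left end of the current interval.
2. Slide it to the right, stopping as soon as it holds mass at least $q(y)$ or reaches the right end.
3. Give its contents to $y$ and cut it out. Close the gap by shifting the part on its right, together with the density there.

Let $I_y\subseteq[0,1)$ be the set of original points given to $y$. These sets partition $[0,1)$, and $I_y$ has total length $p(y)$.

**Selection.** Given the drafts, draw independent scores $T_i$ uniformly from $I_{X_i}$, and select the draft with the largest score.

**Theorem 4.** *For identical drafts and any $K$, the two-step rule of this scheme attains $P^\star(\mathrm{acc})$.*

The proof is in Appendix C. For the distributions of Example 1, the construction gives
$$I_1=[\tfrac16,\tfrac12),\qquad I_2=[\tfrac1{12},\tfrac16)\cup[\tfrac12,\tfrac34),\qquad I_3=[0,\tfrac1{12})\cup[\tfrac34,1).$$
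Under the density $2u$ these sets have masses $2/9$, $3/9$ and $4/9$, so the selected draft is always accepted.

**Remark 1.** Selection by independent random scores is studied by Dughmi et al. (2018), who give efficient constructions for feasible winning probabilities in auctions. Bullo et al. (2026) select Gaussian drafts by the ranks of uniform scores. The window step is modelled on the construction of the shadow of an atom in martingale transport (Beiglböck and Juillet, 2016).

## 5 Conclusion

The canonical decomposition, the criterion for certain acceptance and the optimal acceptance probability all follow from one scheme and one set of tokens whose bounds agree. Least squares provides such a pair for every joint law of the drafts. For identical drafts, sliding windows provide one explicitly.

## Appendix A: Single-Draft Speculative Sampling

We recall the procedure of Chen et al. (2023) and Leviathan et al. (2023). Let $Y\sim r$ and $v=\sum_y\min(q(y),r(y))$. With probability $\min(1,q(Y)/r(Y))$, keep the token and output $Z=Y$. Otherwise draw $Z$ from the distribution $(q-\min(q,r))/(1-v)$.

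The probability that $Y=y$ and the token is kept is $\min(q(y),r(y))$, so the token is kept with total probability $v$. If $v=1$, then $r=q$ and no redraw occurs. If $v<1$, the redraw adds $q(y)-\min(q(y),r(y))$ to the probability of output $y$. In both cases $Z\sim q$.

## Appendix B: Proof of Theorems 1–3

**Lower and upper bounds.** By Appendix A, the two-step rule of any scheme $\beta$ is valid and keeps the selected draft with probability $V(\beta)$. It therefore accepts with probability at least $V(\beta)$.

Now take any valid rule and any $S\subseteq\Omega$. If $Z$ is one of the drafts, then either $Z\in S$ or some draft lies outside $S$. These two events have probabilities $q(S)$ and $1-m(S)$. Hence
$$V(\beta)\le P^\star(\mathrm{acc})\le U(S)\qquad\text{for all }\beta\text{ and }S.\tag{1}$$

**The bounds meet.** The schemes form a finite product of simplices, which is compact. We can therefore choose $\beta$ to minimize $\sum_y d(y)^2$, where $d=p_\beta-q$. Let $S=\{y:d(y)>0\}$. We claim that, almost surely,
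$$Y\in S\iff X_1,\ldots,X_K\in S.\tag{2}$$

The implication from right to left holds because $Y$ is one of the drafts. If the other implication fails with positive probability, then some list $x$ contains a token $b\notin S$ and has $\mu(x)\beta_a(x)>0$ for some $a\in S$. For small $\varepsilon>0$, move weight $\varepsilon/\mu(x)$ from $\beta_a(x)$ to $\beta_b(x)$. The result is again a scheme, and the sum of squares changes by
$$(d(a)-\varepsilon)^2+(d(b)+\varepsilon)^2-d(a)^2-d(b)^2=2\varepsilon\big(\varepsilon-d(a)+d(b)\big).$$
Since $d(a)>0\ge d(b)$, this is negative for small $\varepsilon$, contradicting minimality. This proves (2).

By (2), $p_\beta(S)=m(S)$. Since $\min(q,p_\beta)$ equals $q$ on $S$ and $p_\beta$ outside $S$,
$$V(\beta)=q(S)+1-p_\beta(S)=U(S).\tag{3}$$

**The three theorems.** Together, (1) and (3) give
$$\max_\beta V(\beta)=P^\star(\mathrm{acc})=\min_S U(S).$$
The two-step rule of any maximizer of $V$ accepts with at least this probability, so it is optimal. This proves Theorems 1 and 3. Since $U(\emptyset)=1$, the minimum equals $1$ exactly when $q(S)\ge m(S)$ for every $S$, which is Theorem 2. The two-draft forms follow from $m(S)=p(S)^2$ and $(p(S)+p(S^c))^2=1$. ∎

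## Appendix C: Proof of Theorem 4

Write $r(y)=\int_{I_y}f$.

**Lemma 1.** *There is a set $S\subseteq\Omega$ such that $\bigcup_{y\in S}I_y=[0,p(S))$, with $r\ge q$ on $S$ and $r\le q$ outside $S$.*

*Proof.* We use induction on the number of tokens, allowing arbitrary nonnegative vectors $p,q$ and any integrable $f\ge0$ on $[0,L)$, where $L=p(\Omega)$. With no tokens, take $S=\emptyset$.

Let the first token $y$ receive the window $[t,t+p(y))$. The mass in a window is continuous in its position. The stopping rule therefore gives $t=0$ if $r(y)>q(y)$, and $t=L-p(y)$ if $r(y)<q(y)$.

After the gap is closed, induction gives a suitable set $S'$ of the remaining tokens. It occupies $[0,c)$, where $0\le c=p(S')\le L-p(y)$. Now reopen the gap.

- If $t\le c$, then $S'\cup\{y\}$ occupies $[0,c+p(y))$.
- If $t\ge c$, then $S'$ still occupies $[0,c)$.

When $r(y)>q(y)$, the first case applies and we take $S=S'\cup\{y\}$. When $r(y)<q(y)$, the second applies and we take $S=S'$. When $r(y)=q(y)$, the token $y$ may lie on either side, so we use whichever case applies. ∎

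Each $X_i$ has law $p$ and each $I_y$ has length $p(y)$, so the scores are i.i.d. uniform on $[0,1)$. Their maximum is almost surely attained once and has density $f$. The selected token is $y$ exactly when this maximum lies in $I_y$, so $p_\beta=r$. For the set $S$ of Lemma 1,
$$p_\beta(S)=\int_0^{p(S)}Ku^{K-1}\,du=p(S)^K=m(S).$$
Moreover $\min(q,p_\beta)$ equals $q$ on $S$ and $p_\beta$ outside $S$. Thus (3) holds for this pair, and (1) shows that the two-step rule is optimal. ∎
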